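\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\cs}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\inp}[2]{\langle #1, #2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Mp}[1]{\mathcal{M}_+(#1)}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}

\title{\LARGE \bf Tightness of Peak Value-at-Risk Programs\\ using Stopped Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

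\begin{abstract}
This paper gives a short proof that the tail-bound and Expected Shortfall programs of Miller, Tacchi, Sznaier, and Jasour have no relaxation gap with respect to their optimal stopping problems. Dynkin's equation is read as the mass balance of one implicit Euler step. Iterating that step produces a stopped Markov chain with exactly the prescribed terminal distribution, and one weak limit of these chains is the required trajectory. No stationary process is constructed, and no existence theorem for martingale problems is invoked. The proof covers continuous-time and discrete-time processes. Strong duality of both programs follows from a single separation argument. Examples show that the stopping time must be allowed to be random.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The risk carried by a stochastic system is often summarized by a high quantile, or Value-at-Risk (VaR), of a state function $p(x)$. The chance-peak problem of \cite{miller2023} asks how large this risk can be made by choosing when to stop the system. That work bounds the VaR by a tail-bound or by the Expected Shortfall (ES). It then lifts the two stopping problems to a Second-Order Cone Program (SOCP) and a Linear Program (LP) in occupation measures. Its main theorem \cite[Corollary 1 and Theorem 5.5]{miller2023} is that neither lift changes the optimal value.

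The difficulty of this theorem lies in a realization statement: any two measures that obey Dynkin's equation come from a stopped trajectory. Both \cite{miller2023} and its sequel \cite{miller2024} import this statement from Cho and Stockbridge \cite[Theorem 3.3]{cho2002}. The established route to results of this kind \cite{kurtz1998, cho2002, dumitrescu2021} has three stages. The measures are first encoded as an invariant measure of an enlarged generator that restarts the process. A stationary process is then supplied by a controlled or singular version \cite{bhatt1996, kurtz1998, kurtz2001} of Echeverr\'{i}a's theorem \cite{echeverria1982}. Finally, one run is extracted from the stationary process and its distribution is identified.

Our proof starts by rearranging Dynkin's equation. For a generator $\Lie$, initial, occupation, and stopping measures $(\alpha,\mu,\mu_\tau)$, and any $h>0$, the equation reads
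\begin{equation}
\label{eq:balance}
\inp{v}{\alpha+\mu/h}=\inp{v}{\mu_\tau}+\inp{v-h\Lie v}{\mu/h}.
\end{equation}
This describes an implicit Euler step, in which mass that is new or running becomes mass that is stopped or running. A Markov chain that repeats the step from $\alpha$ is stopped with distribution exactly $\mu_\tau$. It only remains to let $h\to0$.

Two ingredients are borrowed, and both are proved here in full. The construction of a kernel from convex polynomials and the Hahn-Banach theorem (Lemma \ref{lem:step}) is adapted from the proof of Echeverr\'{i}a's theorem in \cite[Theorem 4.9.17]{ethier1986}. It is a form of Strassen's theorem \cite{strassen1965}, and a similar weighting of two measures appears in \cite{kurtz2001}. The stopping rule of Lemma \ref{lem:chain} is classical for Markov chains and decision processes \cite{pitman1977, altman1999}. The simplification comes from joining these ingredients through \eqref{eq:balance}, so that stopping takes place before the limit.

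The contributions of this paper are:
\begin{itemize}
\item A self-contained proof of the realization statement, and hence of both no-relaxation-gap results of \cite{miller2023}
\item One short argument that replaces the three strong duality appendices of \cite{miller2023}
\item Examples that settle how the stopping time and the boundary assumption must be read
\end{itemize}

The proof differs from earlier ones in the following ways:
\begin{itemize}
\item There is no restarting generator, stationary process, or extraction of a run (vs. \cite{kurtz1998, cho2002, dumitrescu2021})
\item One elementary lemma identifies the stopping measure in both discrete and continuous time
\end{itemize}

Section \ref{sec:preliminaries} collects notation and standard facts. Section \ref{sec:problem} states the assumptions and the main theorem. Section \ref{sec:realization} proves the realization statement. Section \ref{sec:gap} deduces the main theorem. Section \ref{sec:examples} contains the examples, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:duality} treats strong duality.

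\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

The finite nonnegative Borel measures on $S$ form the cone $\Mp{S}$. We write $\inp{f}{\mu}=\int f\,d\mu$, $\norm{f}$ for the supremum norm, $p_\#\mu$ for a pushforward, and $a\wedge b=\min(a,b)$. A Markov kernel $R$ acts on functions by $Rf(z)=\int f(y)R(z,dy)$, and on measures by $\inp{f}{\mu R}=\inp{Rf}{\mu}$. The second-order cone is $\mathbb{L}^3=\{(y,s)\in\R^3\times\R : \norm{y}_2\le s\}$.

The state set is $X\subset\R^n$, the time horizon is $T$, and the initial distribution is $\mu_0$. We abbreviate
\[
K=[0,T]\times X,\qquad z=(t,x),\qquad \alpha=\delta_0\otimes\mu_0 .
\]

\subsection{Upper Bounds on the Value-at-Risk}

Fix $r>0$ and $\epsilon\in(0,1]$. A bounded random variable $V$ with law $\psi$ has tail-bound and ES \cite{rockafellar2002}
\begin{equation}
\label{eq:risks}
J_r(\psi)=\E[V]+r\sqrt{\mathrm{Var}(V)},\qquad
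J_c(\psi)=\inf_{\lambda\in\R}\left\{\lambda+\epsilon^{-1}\E[(V-\lambda)_+]\right\}.
\end{equation}
The Cantelli and Vysochanskij-Petunin bounds are particular choices of $r$.

\subsection{Stochastic Processes and Occupation Measures}

As in \cite{miller2023}, a process is specified by its generator $\Lie$, acting on a space $\cs$ of test functions. In continuous time, $\Lie$ is either the It\^{o} operator
\begin{equation}
\label{eq:ito}
\Lie v=\partial_tv+f\cdot\nabla_xv+\tfrac12\mathrm{Tr}\big(g^T(\nabla^2_{xx}v)g\big),
\end{equation}
or the generator of a general Markov process,
\begin{equation}
\label{eq:generator}
\Lie v(t,x)=\lim_{s\downarrow0}\big(\E_{t,x}[v(t+s,x(t+s))]-v(t,x)\big)/s .
\end{equation}
Formula \eqref{eq:generator} is needed only on a dense subset of $K$. In discrete time, $\Lie v=(Rv-v)/\Delta t$, where $R(z,\cdot)$ is the law of the next time-state pair $(t+\Delta t,x[t+\Delta t])$.

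These formulas may evaluate $v$ outside $K$, so we allow test functions to be bounded Borel functions on a set larger than $K$. In discrete time, $\cs$ consists of all bounded continuous functions on $[0,T+\Delta t]\times\R^n$.

\begin{defn}
\label{defn:trajectory}
A \emph{stopped trajectory} $(x,\tau)$ is a stopping time $\tau\le T$ together with an adapted c\`{a}dl\`{a}g $X$-valued process $x(s)=x(s\wedge\tau)$ on some filtered probability space, such that $x(0)\sim\mu_0$ and
\[
v(s\wedge\tau,x(s))-\int_0^{s\wedge\tau}\Lie v(u,x(u))\,du
\]
is a martingale for each $v\in\cs$. Its \emph{stopping measure} is the law of $(\tau,x(\tau))$, and its \emph{occupation measure} is $\E\int_0^\tau\delta_{(u,x(u))}\,du$.

In discrete time, a stopped trajectory is a Markov chain $(z_k)$ in some filtration, with kernel $R$ and $z_0\sim\alpha$, together with a stopping index $N$ such that $z_0,\ldots,z_N\in K$. Here $\tau=N\Delta t$, and the occupation measure is $\Delta t\,\E\sum_{k<N}\delta_{z_k}$.
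\end{defn}

This is the martingale formulation of \cite{cho2002}. For a stochastic differential equation with Lipschitz coefficients, it describes the usual solution run until a possibly randomized stopping time \cite[Section 5.3]{ethier1986}.

Taking expectations shows that the stopping and occupation measures of a trajectory satisfy Dynkin's equation
\begin{equation}
\label{eq:dynkin}
\inp{v}{\mu_\tau}=\inp{v}{\alpha}+\inp{\Lie v}{\mu}\qquad\forall v\in\cs .
\end{equation}
Let $\D$ be the set of all $(\mu_\tau,\mu)\in\Mp{K}^2$ that solve \eqref{eq:dynkin}.

\subsection{Weak Convergence}
\label{sec:weak}

We use Aldous' criterion \cite{aldous1978} in the following form. A sequence of c\`{a}dl\`{a}g processes $Z^j$ with values in a compact set $K$ is tight in the Skorokhod space $D([0,\infty),K)$ if $Z^j_{\kappa_j+\delta_j}-Z^j_{\kappa_j}\to0$ in probability, for all uniformly bounded stopping times $\kappa_j$ of $Z^j$ and all positive constants $\delta_j\to0$.

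We also use three textbook facts \cite[Chapter 3]{ethier1986}. A tight sequence in a Polish space has a subsequence that can be realized so as to converge almost surely. Skorokhod convergence implies pointwise convergence at time $0$ and at the continuity times of the limit. A c\`{a}dl\`{a}g process is almost surely continuous at each fixed time outside a countable set.

\section{Chance-Peak Problem Statement}
\label{sec:problem}

This section recalls the stopping problems and convex programs of \cite{miller2023}, and states the theorem that links them.

\subsection{Assumptions}

The assumptions are numbered as in \cite{miller2023}:
\begin{itemize}
\item[A1] $K$ is compact.
\item[A2] Trajectories do not move after their first contact time $\tau_X$ with $\partial X$, so that $x(\tau)=x(\tau\wedge\tau_X)$.
\item[A3] $p\in C(X)$.
\item[A4] $\mu_0$ is a probability measure on $X$.
\item[A5] Both $v$ and $\Lie v$ are continuous on $K$ for $v\in\cs$, and $1,t\in\cs$ with $\Lie1=0$ and $\Lie t=1$.
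\item[A6] $\cs$ is an algebra that separates the points of $K$.
\end{itemize}
The separability assumption A7 of \cite{miller2023} will not be used. It is known to be avoidable on compact spaces \cite[Remark 1.5]{kurtz2017}.

\subsection{Stopping Problems and Measure Programs}

\begin{prob}
\label{prob:stop}
The tail-bound and ES chance-peak values are the following suprema over stopped trajectories:
\begin{equation}
P_r^*=\sup_{(x,\tau)}J_r\big(\mathrm{Law}\ p(x(\tau\wedge\tau_X))\big),\qquad
P_c^*=\sup_{(x,\tau)}J_c\big(\mathrm{Law}\ p(x(\tau\wedge\tau_X))\big).
\end{equation}
\end{prob}

\begin{prob}
\label{prob:meas}
The tail-bound SOCP is
\begin{subequations}
\label{eq:socp}
\begin{align}
p_r^*=&\sup\quad rc+\inp{p}{\mu_\tau}\\
&\big([1-\inp{p^2}{\mu_\tau},\ 2c,\ 2\inp{p}{\mu_\tau}],\ 1+\inp{p^2}{\mu_\tau}\big)\in\mathbb{L}^3 \label{eq:socp_cone}\\
&(\mu_\tau,\mu)\in\D,\quad c\in\R. \notag
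\end{align}
\end{subequations}
The ES LP is
\begin{subequations}
\label{eq:lp}
\begin{align}
p_c^*=&\sup\quad \inp{\id_\R}{\nu}\\
&\epsilon\nu+\hat\nu=p_\#\mu_\tau,\qquad \inp{1}{\nu}=1 \label{eq:lp_dom}\\
&(\mu_\tau,\mu)\in\D,\quad \nu,\hat\nu\in\Mp{\R}. \notag
\end{align}
\end{subequations}
\end{prob}

\begin{thm}[No relaxation gap]
\label{thm:main}
Assumptions A1-A6 imply that $p_r^*=P_r^*$ and $p_c^*=P_c^*$.
\end{thm}

\begin{rmk}
\label{rmk:reading}
The stopping time is written as $t^*\in[0,T]$ in \cite{miller2023}. It must be understood as a random stopping time, which is what the result of \cite{cho2002} invoked there provides. Likewise, A2 is a hypothesis on the dynamics, and cannot be imposed as an extra stopping rule on an arbitrary $\Lie$. Section \ref{sec:examples} shows that the theorem is false under either of the other readings. Assumption A2 holds, for example, when $\partial X$ is unreachable or absorbing, or when the process leaves $X$ immediately after contact. Without A2, our proof gives both equalities with $x(\tau)$ in place of $x(\tau\wedge\tau_X)$.
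\end{rmk}

\section{Realization of Occupation Measures}
\label{sec:realization}

This section constructs a trajectory from an arbitrary solution of Dynkin's equation.

\begin{thm}
\label{thm:realization}
Under A1 and A4-A6, each $(\mu_\tau,\mu)\in\D$ consists of the stopping measure and the occupation measure of a stopped trajectory.
\end{thm}

Fix $(\mu_\tau,\mu)\in\D$. The test functions $1$ and $t$ give $\mu_\tau(K)=1$ and $\mu(K)=\inp{t}{\mu_\tau}$. It is therefore enough to find a trajectory whose stopping measure is $\mu_\tau$ and whose occupation measure is \emph{at most} $\mu$. Such an occupation measure has mass $\E[\tau]=\inp{t}{\mu_\tau}=\mu(K)$, and so it equals $\mu$.

\subsection{Stopped Markov Chains}

\begin{lem}
\label{lem:chain}
Let $R$ be a Markov kernel on a Polish space $S$. Suppose that probability measures $a,b$ and a finite measure $m$ satisfy
\begin{equation}
\label{eq:chain}
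m+b=a+mR .
\end{equation}
Let $q:S\to[0,1]$ be a density of $m$ with respect to $m+b$. Run the chain $(Y_k)$ with kernel $R$ from $Y_0\sim a$. At each step $k\ge0$, toss a new coin to continue with probability $q(Y_k)$, and otherwise stop. The stopping index $N$ is then almost surely finite, and
\[
\E\sum_{k<N}\delta_{Y_k}\le m,\qquad Y_N\sim b .
\]
\end{lem}
\begin{proof}
Define the measures $G_j=\sum_{k<j}\Prob(Y_k\in\cdot\,,\ N\ge k)$, which obey $G_0=0$ and $G_{j+1}=a+(qG_j)R$. If $G_j\le m+b$, then $G_{j+1}\le a+mR=m+b$. Their increasing limit $G$ thus satisfies $G\le m+b$. It follows that $\E\sum_{k<N}\delta_{Y_k}=qG\le m$, and in particular that $\E[N]<\infty$. The law of $Y_N$ is $(1-q)G\le b$. Both sides have mass one, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:realization} in discrete time]
Let $S=[0,T+\Delta t]\times\R^n$, and set $R(z,\cdot)=\delta_z$ outside $K$. Equation \eqref{eq:dynkin} is \eqref{eq:chain} with $(a,b,m)=(\alpha,\mu_\tau,\mu/\Delta t)$. The chain of Lemma \ref{lem:chain} remains in $K$ through step $N$, because $m$ and $b$ are carried by $K$. It is the required trajectory.
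\end{proof}

\subsection{Implicit Euler Step}

Time is continuous in the rest of this section. Attach to each point of $K$ a flag $i$, with $i=1$ for running and $i=0$ for stopped. For $h>0$, define
\[
S=K\times\{0,1\},\qquad Bv(z,i)=v(z)-ih\,\Lie v(z),
\]
\[
\sigma=\alpha+\mu/h\in\Mp{K},\qquad \rho=\mu_\tau\otimes\delta_0+(\mu/h)\otimes\delta_1\in\Mp{S}.
\]
The balance \eqref{eq:balance} becomes $\inp{v}{\sigma}=\inp{Bv}{\rho}$. The operators $\Lie$ and $B$ act on vectors entrywise.

\begin{lem}
\label{lem:convex}
If $\bv\in\cs^k$ and $\varphi:\R^k\to\R$ is convex, then $\inp{\varphi(\bv)}{\sigma}\le\inp{\varphi(B\bv)}{\rho}$.
\end{lem}
\begin{proof}
Let $U$ be a closed ball containing the ranges of $\bv$ and $B\bv$. On $U$, the function $\varphi$ is a uniform limit of polynomials that are convex on $U$: mollify, add a small multiple of $\norm{\cdot}_2^2$, and approximate in $C^2(U)$. We may thus assume that $\varphi$ is such a polynomial. Then $\varphi(\bv)\in\cs$ by A5-A6, and
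\begin{equation}
\label{eq:tangent}
\Lie[\varphi(\bv)]\ge\nabla\varphi(\bv)\cdot\Lie\bv\quad\text{on }K.
\end{equation}
For the generator \eqref{eq:generator}, this follows by inserting the tangent inequality $\varphi(\bv(z'))-\varphi(\bv(z))\ge\nabla\varphi(\bv(z))\cdot(\bv(z')-\bv(z))$ into the limit, and extending to all of $K$ by continuity. For the operator \eqref{eq:ito}, the two sides differ by $\frac12\sum_{j,l}\partial_{jl}\varphi(\bv)\,(g^T\nabla_xv_j)\cdot(g^T\nabla_xv_l)\ge0$.

Inequality \eqref{eq:tangent} and a second use of the tangent inequality give
\[
B[\varphi(\bv)]\le\varphi(\bv)-ih\,\nabla\varphi(\bv)\cdot\Lie\bv\le\varphi(B\bv).
\]
Integrate against $\rho$, and apply \eqref{eq:balance} to the test function $\varphi(\bv)$.
\end{proof}

\begin{lem}
\label{lem:step}
There is a Markov kernel $Q$ from $K$ to $S$ such that $\sigma Q=\rho$, and such that $QBv=v$ holds $\sigma$-almost everywhere for each $v\in\cs$.
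\end{lem}
\begin{proof}
The functional $\Gamma(F)=\int_S\max_{z\in K}F(z,y)\,d\rho(y)$ is sublinear on $C(K\times S)$. For a finite sum $F(z,y)=\sum_jf_j(z)Bv_j(y)$ with $f_j\in C(K)$ and $v_j\in\cs$, set $\Lambda(F)=\sum_j\inp{f_jv_j}{\sigma}$. Lemma \ref{lem:convex} with the convex function $\varphi(\xi)=\max_{z\in K}\sum_jf_j(z)\xi_j$ gives
\[
\Lambda(F)\le\inp{\varphi(\bv)}{\sigma}\le\inp{\varphi(B\bv)}{\rho}=\Gamma(F).
\]
Applying this bound to a representation of $F=0$ and to its negative shows that $\Lambda$ is well defined. By the Hahn-Banach theorem, $\Lambda$ has a linear extension to $C(K\times S)$ with $\Lambda\le\Gamma$.

The extension is positive, since $F\le0$ implies $\Lambda(F)\le\Gamma(F)\le0$. It is therefore integration against some $\pi\in\Mp{K\times S}$. The first marginal of $\pi$ is $\sigma$, because $B1=1$. The second marginal is $\rho$, because $\Lambda(\pm F)\le\pm\inp{F}{\rho}$ when $F$ depends only on $y$. Disintegrate $\pi$ as $\sigma(dz)Q(z,dy)$. Then $\sigma Q=\rho$, and $\inp{f\,QBv}{\sigma}=\inp{fv}{\sigma}$ for every $f\in C(K)$.
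\end{proof}

\subsection{Continuous-Time Trajectories}

\begin{proof}[Proof of Theorem \ref{thm:realization} in continuous time]
We iterate $Q$ and then let $h\to0$.

\medskip\noindent\textit{Stopped chain:} The relation $\sigma Q=\rho$ is \eqref{eq:chain} for
\[
R((z,i),\cdot)=Q(z,\cdot),\qquad a=\alpha Q,\qquad b=\mu_\tau\otimes\delta_0,\qquad m=(\mu/h)\otimes\delta_1 .
\]
Here $q(z,i)=i$, so the chain $Y_k=(z_k,i_k)$ of Lemma \ref{lem:chain} stops at the first index $N$ with $i_N=0$. Put $\tau^h=hN$ and $Z^h_s=z_{\lfloor s/h\rfloor\wedge N}$, and let $\F^h_s$ be generated by $Y_0,\ldots,Y_{\lfloor s/h\rfloor}$. Lemma \ref{lem:chain} and the identity $\E[Bv(Y_0)]=\inp{QBv}{\alpha}=\inp{v}{\alpha}$ yield
\begin{equation}
\label{eq:marginals}
Z^h_{\tau^h}\sim\mu_\tau,\qquad
\E\int_0^{\tau^h}\delta_{Z^h_u}\,du\le\mu,\qquad
\big|\E[v(Z^h_0)]-\inp{v}{\alpha}\big|\le h\norm{\Lie v}.
\end{equation}

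On the event $\{k<N\}$, the law of $z_k$ is dominated by $\mu/h\le\sigma$. On this event, the conditional mean of $Bv(Y_{k+1})$ is therefore $QBv(z_k)=v(z_k)=Bv(Y_k)+h\Lie v(z_k)$. Hence $Bv(Y_{k\wedge N})-h\sum_{j<k\wedge N}\Lie v(z_j)$ is a martingale. The process
\begin{equation}
\label{eq:M}
M^{v,h}_s=v(Z^h_s)-\int_0^{s\wedge\tau^h}\Lie v(Z^h_u)\,du
\end{equation}
differs from this martingale at $k=\lfloor s/h\rfloor$ by $((k+1)h-s)\Lie v(z_k)$ if $s<\tau^h$, and by $0$ otherwise. Optional sampling at bounded stopping times $\kappa\le\kappa'$ gives
\begin{equation}
\label{eq:almost}
\big|\E[M^{v,h}_{\kappa'}-M^{v,h}_\kappa\mid\F^h_\kappa]\big|\le2h\norm{\Lie v}.
\end{equation}

\noindent\textit{Tightness:} By \eqref{eq:almost}, the conditional mean of $v(Z^h_{\kappa+\delta})-v(Z^h_\kappa)$ has absolute value at most $(\delta+2h)\norm{\Lie v}$. Use this for $v$ and $v^2$ in the identity $(\xi'-\xi)^2=(\xi'^2-\xi^2)-2\xi(\xi'-\xi)$ to obtain
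\[
\E\big[(v(Z^h_{\kappa+\delta})-v(Z^h_\kappa))^2\big]\le(\delta+2h)\big(\norm{\Lie(v^2)}+2\norm{v}\norm{\Lie v}\big).
\]
For each $\eta>0$, assumptions A1 and A6 provide finitely many $v_j\in\cs$ with $\sum_j(v_j(z)-v_j(z'))^2\ge1$ whenever $z,z'\in K$ and $\norm{z-z'}_2\ge\eta$. Markov's inequality now verifies Aldous' criterion as $h\to0$. Moreover, $\E[\tau^h]\le\mu(K)$. Along a sequence $h\to0$, we may thus assume that $(Z^h,\tau^h)\to(Z,\tau)$ almost surely, with $\tau<\infty$.

\medskip\noindent\textit{Limit:} If $s>\tau$ is a continuity time of $Z$, then $Z^h_{\tau^h}=Z^h_s$ for small $h$, and so $Z^h_{\tau^h}\to Z_s$. By right-continuity, $Z$ is constant on $[\tau,\infty)$ and $Z^h_{\tau^h}\to Z_\tau$. We pass to the limit in \eqref{eq:marginals}, using Fatou's lemma for the second relation and the Stone-Weierstrass theorem for the third:
\begin{equation}
\label{eq:limit}
Z_\tau\sim\mu_\tau,\qquad \E\int_0^\tau\delta_{Z_u}\,du\le\mu,\qquad Z_0\sim\alpha .
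\end{equation}

Define $M^v$ from $(Z,\tau)$ as in \eqref{eq:M}, and let $I$ be the dense set of times at which $Z$ is almost surely continuous. For $s\in I$, we have $M^{v,h}_s\to M^v_s$ almost surely and boundedly. Estimate \eqref{eq:almost} therefore gives $\E[H\,(M^v_{s'}-M^v_s)]=0$ whenever $s<s'$ lie in $I$ and $H$ is a bounded continuous function of finitely many pairs $(Z_u,u\wedge\tau)$ with $u\in I\cap[0,s]$. Since paths are right-continuous, $M^v$ is a martingale in the right-continuous filtration generated by $(Z_s,s\wedge\tau)$. The time $\tau$ is a stopping time of this filtration.

\medskip\noindent\textit{Time coordinate:} Write $Z_s=(\theta_s,x(s))$, where $\theta_0=0$. Fix $s$ and put $\kappa=s\wedge\tau$. Both \eqref{eq:ito} and \eqref{eq:generator} give $\Lie t=1$ and $\Lie(t^2)=2t$. The first identity makes $M_u=\theta_u-u\wedge\tau$ a martingale. The second gives
\[
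\E[(\kappa+M_s)^2]=\E[\theta_s^2]=2\,\E\int_0^\kappa(u+M_u)\,du=\E[\kappa^2+2\kappa M_s],
\]
where the last step uses $\E[1_{\{u<\tau\}}M_u]=\E[1_{\{u<\tau\}}M_s]$ for $u\le s$. Hence $\E[M_s^2]=0$. By right-continuity, $\theta_s=s\wedge\tau$ for all $s$ almost surely, which also forces $\tau\le T$. Thus $(x,\tau)$ is a stopped trajectory, and \eqref{eq:limit} completes the proof.
\end{proof}

\section{Tail-Bound and ES Programs}
\label{sec:gap}

This section eliminates the auxiliary variables in Problem \ref{prob:meas}, after which the main theorem follows.

\begin{lem}
\label{lem:reduce}
The optimal values of \eqref{eq:socp} and \eqref{eq:lp} are $p_r^*=\sup_{\D}J_r(p_\#\mu_\tau)$ and $p_c^*=\sup_{\D}J_c(p_\#\mu_\tau)$.
\end{lem}
\begin{proof}
Fix $(\mu_\tau,\mu)\in\D$. The law $\psi=p_\#\mu_\tau$ has compact support by A1 and A3.

\textit{Tail-bound:} Squaring turns \eqref{eq:socp_cone} into $c^2\le\inp{p^2}{\mu_\tau}-\inp{p}{\mu_\tau}^2$. The largest such $c$ gives the objective value $J_r(\psi)$.

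\textit{ES:} Constraint \eqref{eq:lp_dom} says that $\nu$ is a probability measure with $\epsilon\nu\le\psi$. For every $\lambda\in\R$, it implies
\[
\inp{\id_\R}{\nu}\le\lambda+\inp{(\id_\R-\lambda)_+}{\nu}\le\lambda+\epsilon^{-1}\inp{(\id_\R-\lambda)_+}{\psi}.
\]
Choose $\lambda$ with $\psi((\lambda,\infty))\le\epsilon\le\psi([\lambda,\infty))$. The choice $\epsilon\nu=\psi|_{(\lambda,\infty)}+(\epsilon-\psi((\lambda,\infty)))\delta_\lambda$ is then feasible and makes both inequalities tight. The best objective value is therefore $J_c(\psi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:dynkin} and Theorem \ref{thm:realization}, the measures $p_\#\mu_\tau$ with $(\mu_\tau,\mu)\in\D$ are exactly the laws of $p(x(\tau))$ along stopped trajectories. By A2, these are the laws that appear in Problem \ref{prob:stop}. Lemma \ref{lem:reduce} shows that Problem \ref{prob:meas} maximizes the same two functionals over this set of laws.
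\end{proof}

\section{Examples}
\label{sec:examples}

This section justifies Remark \ref{rmk:reading}. All examples use the operator \eqref{eq:ito} with $g=0$.

\subsection{Deterministic Terminal Times}

Let $\dot x=1$, $X=[-2,2]$, and $T=1$. The trajectories below never reach $\partial X$.

For the tail-bound, take $\mu_0=\delta_0$ and $p(x)=x$. A deterministic time $t^*$ has value $t^*\le1$. A time $\tau\in\{0,1\}$ with $\Prob(\tau=1)=q$ has value $q+r\sqrt{q(1-q)}$, which exceeds $1$ when $q<1$ is close to $1$. Hence $p_r^*>1$.

For the ES, take $\mu_0$ uniform on $[-1,0]$ and $p(x)=-x^2$. The time $\tau=-x(0)$ shows that $p_c^*=0$. At a deterministic time, $\Prob(|x(t^*)|<\epsilon/4)\le\epsilon/2$. Every $\nu$ in \eqref{eq:lp_dom} then places at least half of its mass on $(-\infty,-\epsilon^2/16]$, so the ES is at most $-\epsilon^2/32$.

Both programs would therefore have a gap if only deterministic times were admitted.

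\subsection{Boundary Contact}

Let $\dot x=2(t-1)$, $\mu_0=\delta_1$, $X=[0,5]$, $T=3$, and $p(x)=x$. The solution $x(t)=(t-1)^2$ touches $\partial X$ at $t=1$ and returns to the interior, so A2 fails. Forcing a stop at contact leaves only laws on $[0,1]$. Dynkin's equation does not detect the contact, and it admits the law of any $V\in[0,4]$ through $\tau=1+\sqrt V$. Since $J_r$ and $J_c$ are positively homogeneous in $V$, we obtain $p_r^*\ge4P_r^*>0$ and $p_c^*\ge4P_c^*>0$.

\section{Conclusion}
\label{sec:conclusion}

This paper proved that the chance-peak SOCP \eqref{eq:socp} and LP \eqref{eq:lp} are exact. Convexity turns Dynkin's equation into a Markov kernel, a mass comparison identifies the terminal law of its chain, and a weak limit produces the trajectory. The kernel is obtained nonconstructively. Computing it from the solution of a moment relaxation, in order to recover near-optimal stopping rules, is a possible direction for further work.

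\begin{thebibliography}{99}

\bibitem{miller2023}
J.~Miller, M.~Tacchi, M.~Sznaier, and A.~Jasour, ``Peak Value-at-Risk estimation of stochastic processes using occupation measures,'' arXiv:2303.16064, 2023. Statement numbers refer to the version of February 2024.

\bibitem{miller2024}
J.~Miller, N.~Schmid, M.~Tacchi, D.~Henrion, and R.~S. Smith, ``Peak time-windowed risk estimation of stochastic processes,'' arXiv:2404.06961, 2024.

\bibitem{cho2002}
M.~J. Cho and R.~H. Stockbridge, ``Linear programming formulation for optimal stopping problems,'' \emph{SIAM J. Control Optim.}, vol.~40, pp.~1965--1982, 2002.

\bibitem{kurtz1998}
T.~G. Kurtz and R.~H. Stockbridge, ``Existence of Markov controls and characterization of optimal Markov controls,'' \emph{SIAM J. Control Optim.}, vol.~36, pp.~609--653, 1998.

\bibitem{dumitrescu2021}
R.~Dumitrescu, M.~Leutscher, and P.~Tankov, ``Control and optimal stopping mean field games: a linear programming approach,'' \emph{Electron. J. Probab.}, vol.~26, 2021. arXiv:2011.11533.

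\bibitem{bhatt1996}
A.~G. Bhatt and V.~S. Borkar, ``Occupation measures for controlled Markov processes: characterization and optimality,'' \emph{Ann. Probab.}, vol.~24, pp.~1531--1562, 1996.

\bibitem{kurtz2001}
T.~G. Kurtz and R.~H. Stockbridge, ``Stationary solutions and forward equations for controlled and singular martingale problems,'' \emph{Electron. J. Probab.}, vol.~6, no.~17, pp.~1--52, 2001.

\bibitem{echeverria1982}
P.~Echeverr\'{i}a, ``A criterion for invariant measures of Markov processes,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~61, pp.~1--16, 1982.

\bibitem{ethier1986}
S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{strassen1965}
V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~423--439, 1965.

\bibitem{pitman1977}
J.~W. Pitman, ``Occupation measures for Markov chains,'' \emph{Adv. Appl. Probab.}, vol.~9, pp.~69--86, 1977.

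\bibitem{altman1999}
E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.

\bibitem{rockafellar2002}
R.~T. Rockafellar and S.~Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{J. Banking \& Finance}, vol.~26, pp.~1443--1471, 2002.

\bibitem{aldous1978}
D.~Aldous, ``Stopping times and tightness,'' \emph{Ann. Probab.}, vol.~6, pp.~335--340, 1978.

\bibitem{kurtz2017}
T.~G. Kurtz and R.~H. Stockbridge, ``Linear programming formulations of singular stochastic control problems: time-homogeneous problems,'' arXiv:1707.09209, 2017.

\end{thebibliography}

\appendix
\section{Strong Duality of the Chance-Peak Programs}
\label{app:duality}

This appendix recovers \cite[Theorems 4.7 and 5.6]{miller2023} by a standard separation argument. It is not needed for Theorem \ref{thm:main}. After their scalar costs are absorbed into $v$, both dual programs of \cite{miller2023} take the form
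\begin{equation}
\label{eq:dual}
d^*=\inf\{\inp{v}{\alpha} : v\in\cs,\ \gamma\in\G,\ \Lie v\le0\text{ and }v\ge\gamma\text{ on }K\}.
\end{equation}
The values $d_r^*$ and $d_c^*$ correspond to the convex sets
\begin{align*}
\G_r&=\{u_1+2u_3+(1+2u_2)p-u_1p^2 : ([u_1+u_3,\,-r/2,\,u_2],\,u_3)\in\mathbb{L}^3\},\\
\G_c&=\{u+w\circ p : u\in\R,\ w\in C(\R),\ w\ge0,\ u+\epsilon w\ge\id_\R\}.
\end{align*}

\begin{thm}
Under A1 and A3-A5, we have $d_r^*=p_r^*$ and $d_c^*=p_c^*$, and both measure programs attain their suprema.
\end{thm}
\begin{proof}
\textit{Objectives:} In both cases, every probability measure $\beta$ on $K$ satisfies
\begin{equation}
\label{eq:envelope}
J(p_\#\beta)=\inf_{\gamma\in\G}\inp{\gamma}{\beta}.
\end{equation}
For $\G_c$, the smallest admissible $w$ is $(\id_\R-u)_+/\epsilon$, which gives \eqref{eq:risks}. For $\G_r$, put $a=-u_1$. The cone constraint is equivalent to $a>0$ and $u_1+2u_3\ge(r^2/4+u_2^2)/a$. The smallest admissible $u_3$ gives $\gamma=p+a(p+u_2/a)^2+r^2/(4a)$. Taking the infimum of $\inp{\gamma}{\beta}$ over $u_2$ and then over $a$ gives $J_r(p_\#\beta)$.

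\textit{Weak duality:} Feasible points obey $J(p_\#\mu_\tau)\le\inp{\gamma}{\mu_\tau}\le\inp{v}{\mu_\tau}\le\inp{v}{\alpha}$, so $p^*\le d^*$ by Lemma \ref{lem:reduce}. Both values are finite, because $(\alpha,0)\in\D$ and large constants $v$ are feasible in \eqref{eq:dual}.

\textit{Separation:} Consider the convex subset of $C(K)^2$ formed by the pairs
\[
\big(\gamma-v+\inp{v}{\alpha}-d^*,\ \Lie v\big),\qquad \gamma\in\G,\ v\in\cs .
\]
It misses the open convex cone of strictly negative pairs. Otherwise $v-\inp{v}{\alpha}+d^*-\eta$ would be feasible in \eqref{eq:dual} with cost $d^*-\eta$, for some $\eta>0$. The Hahn-Banach and Riesz theorems give $\beta,\mu\in\Mp{K}$, not both zero, with
\begin{equation}
\label{eq:separate}
\inp{\gamma-v+\inp{v}{\alpha}-d^*}{\beta}+\inp{\Lie v}{\mu}\ge0\qquad\forall\gamma\in\G,\ v\in\cs .
\end{equation}
The part that is linear in $v$ must vanish, so $\inp{v}{\beta}=\beta(K)\inp{v}{\alpha}+\inp{\Lie v}{\mu}$. If $\beta=0$, then $v=t$ forces $\mu=0$, which is excluded. We may therefore normalize $\beta(K)=1$, and then $(\beta,\mu)\in\D$. Setting $v=0$ in \eqref{eq:separate} and using \eqref{eq:envelope} yields $p^*\ge J(p_\#\beta)\ge d^*$.
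\end{proof}

\end{document}
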